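\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\alg}{\texttt{Blind-GLinCB}}
\newcommand{\rs}{\texttt{RS-GLinCB}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\oV}{\overline{\mathbf{V}}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\mud}{\dot\mu}
\newcommand{\ts}{\theta^\star}
\newcommand{\hth}{\widehat\theta}
\newcommand{\ks}{\kappa^*}
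\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}

\title{Generalized Linear Bandits with Blinded Update Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generalized linear contextual bandits with adversarial arm sets when the $M$ rounds at which the policy is updated may depend on the arm sets, but not on the rewards. This \emph{blinded} setting lies between the two usual settings of limited adaptivity, in which $\tO(\sqrt T)$ regret takes about $\sqrt T$ updates (rounds fixed upfront) or polylogarithmically many (rounds chosen freely). We determine its minimax regret. In every fixed dimension $d\ge2$, for every non-degenerate bounded generalized linear model and $M$ at least polylogarithmic, it is
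\[
\tT\Big(\sqrt T+T^{2/3}M^{-\frac{2d-1}{3d-3}}\Big).
\]
Hence $\tT(T^{(d-1)/(4d-2)})$ updates are necessary and sufficient for $\tO(\sqrt T)$ regret. The leading terms of this bound are free of the non-linearity parameter $\kappa$. Once the dimension is polylogarithmically large, $\kappa$ returns: for logistic rewards and long horizons, the optimal cost of blinding is $\tT(d\kappa^{1/3}(T/M)^{2/3})$. One online algorithm, \alg, attains both rates. The lower bounds hold even when all arm sets are known in advance.
\end{abstract}

\section{Introduction}

In a generalized linear contextual bandit, a learner repeatedly picks one arm from a set of $d$-dimensional feature vectors. Its reward is drawn from an exponential family whose natural parameter is an unknown linear function of the arm \cite{FCGS10,LLZ17}. The learner is judged by its regret over $T$ rounds against the best arm of each round. Early guarantees scaled with a parameter $\kappa$, the reciprocal of the smallest slope of the link function. Later work moved $\kappa$ into lower-order terms \cite{FACF20,AFC21}.

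Deployed systems can seldom revise their policy after every round, which has motivated the study of bandits with a budget of $M$ updates \cite{PRCS16,GHRZ19,RYZ21}. Sawarni, Das, Barman and Sinha \cite{SDBS24} studied two such settings for generalized linear rewards. In \textbf{M1} the update rounds are fixed upfront. In \textbf{M2} they are chosen freely during play. For adversarial arm sets the two are far apart. Under \textbf{M1}, optimal regret requires $\Omega(\sqrt T)$ updates even for linear rewards \cite{Han20}. Under \textbf{M2}, polylogarithmically many suffice \cite{APS11,SDBS24}.

The \textbf{M2} algorithm of \cite{SDBS24}, \rs, has two switching criteria of different natures. The rounds that trigger Criterion I can be computed from the arm sets alone. Criterion II is a determinant-doubling rule. It depends on the rewards, through the estimated slopes and through the arms that were played. We ask whether this dependence is needed:
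\begin{center}
\emph{What regret is possible if every update round has to be determined by the arm sets alone?}
\end{center}
We call such a schedule \emph{blinded}, and we denote the setting by \textbf{MB}. The constraint arises when the party that schedules the updates sees who arrives but sees no outcomes. It guarantees that the timing of updates discloses nothing about the rewards, and it lets experiments on a common stream of contexts share one schedule. Outcome-independent timing is also the usual premise of error-spending methods for interim analyses in clinical trials \cite{LD83}.

The hard instances for \textbf{M1} surprise the learner with unexplored directions in the middle of its schedule. A blinded scheduler sees these directions arrive, so one might expect \textbf{MB} to behave like \textbf{M2}. We show that it behaves like neither of the known settings (Table~\ref{tab}).

\begin{table}[h]
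\centering
\begin{tabular}{llll}
\toprule
Setting & Update rounds depend on & Updates for $\tO(\sqrt T)$ regret & Source\\
\midrule
\textbf{M1} & nothing & $\tT(T^{1/2})$ & \cite{Han20} (linear rewards)\\
\textbf{MB} & arm sets & $\tT(T^{(d-1)/(4d-2)})$ & Corollary~\ref{cor:low}\\
\textbf{M2} & arm sets and rewards & $\mathrm{polylog}(T)$ & \cite{APS11,SDBS24}\\
\bottomrule
\end{tabular}
\caption{Adversarial arm sets in a fixed dimension $d\ge2$.}
\label{tab}
\end{table}

\subsection{Our Contributions}

$\bullet$ We determine the minimax regret under \textbf{MB} in every fixed dimension, up to logarithmic factors (Corollary~\ref{cor:low}). The number of updates needed for $\tO(\sqrt T)$ regret is $T^{1/6}$ for $d=2$, $T^{1/5}$ for $d=3$ and $T^{3/14}$ for $d=4$. The exponent increases to $1/4$.

\noindent$\bullet$ We determine the minimax regret of logistic bandits under \textbf{MB} in high dimension, for long horizons and polynomially many arms (Corollary~\ref{cor:high}). With $1/\ks$ a bound on the slope at the optimal arms, it is
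\[
\tT\Big(\sqrt{dT/\ks}+d\,\kappa^{1/3}\big(T/(\ks M)\big)^{2/3}\Big).
\]
This is tight simultaneously in $T$, $M$, $d$, $\kappa$ and $\ks$.

\noindent$\bullet$ We propose \alg, which attains both rates while seeing the arm sets online and keeping its policy fixed between updates. Its scheduler cannot know which arms the learner still considers plausible. It therefore runs a reward-free switching criterion for every coarse belief that the learner could hold, and it updates whenever one of them fires.

\subsection{Remarks on Contributions and Comparison with Prior Work}

\begin{remark}[\textbf{Previously available bounds}]
To our knowledge, \textbf{MB} has not been studied before. The best upper bound that carries over to it is $\tO(\sqrt{dT}+dT/M)$, for linear rewards on a static grid \cite{Han20}. The best lower bound that carries over is $\Omega(d\log T/\log(d\log T))$ switches for $\sqrt T$-type regret \cite{RYZ21}. Our results show that the truth is polynomially far from both rates. The adaptive grids of \cite{GHRZ19} are a different intermediate model, since they use past rewards but cannot react to arm sets that arrive within a batch. Yu and Oh \cite{YO26} allow reward-free changes of the \emph{action rule} within the batches of a static grid, for stochastic contexts. Our lower bounds allow such changes as well.
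\end{remark}

\begin{remark}[\textbf{The return of $\kappa$}]
A main message of \cite{SDBS24} is that limited adaptivity is compatible with $\kappa$-free leading terms. Under \textbf{MB} this stays true in fixed dimension (Theorem~\ref{thm:low}), but it fails for every algorithm in high dimension (Theorem~\ref{thm:lbhigh}). A blinded learner must study an arm before the arm becomes competitive. In low dimension it can wait until the arm is nearly optimal. In high dimension it can be forced to study the arm where the link function is flat.
\end{remark}

\begin{remark}[\textbf{Origins of the techniques}]
Our exploration test is Criterion I of \cite{SDBS24}, and determinant doubling is from \cite{APS11}. Liu and Jia \cite{LJ26} apply doubling to both a weighted and an unweighted matrix. Layers with independent data are due to \cite{Auer02,CLRS11}, and \cite{RYZ21} combine them with rare switching. Fixed-design confidence bounds and $\sqrt{dT}$-type regret for non-linear links appear in \cite{LLZ17,JJMN21,BL26}, and we claim no novelty for that term. The exponent $2/3$ is the familiar cost of information that has to be paid for, as in partial monitoring \cite{BFPRS14}. The new ingredients are the scheduler, the instances that hide the decisive round inside the unknown parameter, and the count of $d-1$ degrees of freedom at which the two meet.
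\end{remark}

\section{Notations and Preliminaries}

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $\|x\|_{\bV}=\sqrt{x^\top\bV x}$. The Euclidean norm is $\|x\|$, and $e_i$ is a standard basis vector. The symbols $\tO$ and $\tT$ hide factors polylogarithmic in $T$, $d$ and the number of arms $K$.

\begin{definition}[Bounded GLM]
Let $\nu$ be a finite measure on $[0,1]$ whose support has at least two points, and let $b(z)=\ln\int e^{rz}\,d\nu(r)$. An arm $x$ has \emph{logit} $z(x)=\ip{x}{\ts}$. Its reward has density $\exp(rz(x)-b(z(x)))$ with respect to $\nu$. The link function is $\mu=\dot b$.
\end{definition}

The reward has mean $\mu(z(x))$ and variance $\mud(z(x))\in(0,1/4]$. The logistic model is the case in which $\nu$ is uniform on $\{0,1\}$. Rewards in $[0,R]$ reduce to our case after dividing them by $R$ and multiplying $\ts$ by $R$.

\begin{lemma}[Self-concordance, \cite{SDBS24}]\label{lem:sc}
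Every bounded GLM satisfies $|\ddot\mu|\le\mud$. Consequently, for $y=|z-z'|$,
\[
e^{-y}\mud(z)\le\mud(z')\le e^{y}\mud(z)
\qquad\text{and}\qquad
|\mu(z')-\mu(z)|\ge\frac{y}{1+y}\,\mud(z).
\]
\end{lemma}

\noindent\textbf{Problem (setting MB):} An instance consists of a vector $\ts$ and arbitrary arm sets $\cX_1,\dots,\cX_T\subset\mathbb R^d$, fixed before play. A policy maps each arm set to a distribution on it. In round $t$ the learner observes $\cX_t$ and plays an arm $x_t$ according to its current policy. A reward $r_t$ is generated but not shown. A \emph{scheduler} then decides whether to call a \emph{look}, using only $\cX_1,\dots,\cX_t$ and a random seed. At a look, the learner sees all past rewards and may replace its policy. At most $M$ looks are allowed, where $1\le M\le T$ and $T\ge2$. With $x_t^*$ an optimal arm of $\cX_t$ and $z_t^*=z(x_t^*)$, the regret is
\[
\Reg_T=\mathbb E\sum_{t=1}^T\big(\mu(z_t^*)-\mu(z(x_t))\big).
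\]
The scheduler does not see the played arms, since they carry information about earlier rewards.

\subsection{Instance Dependent Non-Linearity Parameters}

\begin{assumption}\label{ass}
The algorithm knows $T$, $M$, the GLM, and numbers $K$, $S\ge1$ and $\kappa\ge\ks\ge4$ such that $\|\ts\|\le S$ and, for all $t\in[T]$ and $x\in\cX_t$,
\[
|\cX_t|\le K,\qquad \|x\|\le1,\qquad \mud(z(x))\ge1/\kappa,\qquad \mud(z_t^*)\le1/\ks .
\]
\end{assumption}

The values $\kappa=e^S/\mud(0)$ and $\ks=4$ are always valid. We also write $\Lambda=\sum_t\mud(z_t^*)\le T/\ks$. The \emph{minimax regret} is the smallest worst-case regret of an \textbf{MB} algorithm over the instances that satisfy Assumption~\ref{ass}.

\section{\alg}\label{sec:alg}

\alg\ (Algorithm~\ref{algo}) sends each arm set through layers $0,1,\dots,J$ of increasing accuracy. The first layer that finds an uncertain arm plays that arm and keeps the observation. Layer $0$ estimates all logits to a coarse accuracy $\eta$. Layer $1$ estimates the logits of the plausible arms to accuracy $\eps$. The remaining layers perform successive elimination. The scheduler updates layers $0$ and $1$ exactly when they need it. The other layers may have to wait, but only arms whose logits are within $4\eps$ of the best are played in them.

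For this to work, the scheduler must be able to enumerate the possible meanings of ``plausible''.

\begin{definition}[Filters]\label{def:filter}
A \emph{filter} $f$ assigns to every arm set $\cX$ a non-empty subset $f(\cX)$ and a weight $w_f(\cX)\in(0,1]$. Consider a finite family $\cF$ of filters, together with a selector $\theta\mapsto f_\theta\in\cF$ defined for $\|\theta\|\le S$. The family has \emph{price $g$ at accuracy $\eta$} if the following holds under Assumption~\ref{ass}. Whenever $|\ip{x}{\theta-\ts}|\le\eta$ for all $x\in\cX_t$, the filter $f=f_\theta$ satisfies $x_t^*\in f(\cX_t)$ and
\[
w_f(\cX_t)\le\mud(z(x)),\qquad \mu(z_t^*)-\mu(z(x))\le g\,w_f(\cX_t)\qquad\text{for all }x\in f(\cX_t).
\]
\end{definition}

The price bounds the regret paid per unit of Fisher information. We use two families.
\begin{itemize}
\item The \emph{trivial family} has one filter, with $f(\cX)=\cX$ and $w_f=1/\kappa$. Its price is $\kappa$.
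\item The \emph{net family} has one filter for each vector $u$ in a suitable finite set:
\begin{equation}\label{eq:filter}
f^u(\cX)=\Big\{x\in\cX:\ip{x}{u}\ge\max_{y\in\cX}\ip{y}{u}-4\eta\Big\},\qquad
w_{f^u}(\cX)=e^{-2}\,\mud\Big(\max_{y\in\cX}\ip{y}{u}\Big).
\end{equation}
Its price is $12e^4\eta$. The ranking of the arms depends only on the direction of $\ts$, so about $\eta^{-(d-1)}$ filters suffice (Lemma~\ref{lem:net}).
\end{itemize}

\noindent\textbf{Parameters:} Let $\cF$ have price $g$ at an accuracy $\eta\le1/(14\sqrt d)$. Set
\begin{gather*}
J=1+\lceil\log_2T\rceil,\qquad D=d\log_2(1+T),\qquad L=\lceil 2T/M\rceil,\\
\lambda=\ln\big(2(J+1)T^2(d+KT)\big),\qquad \beta=(S+3)\sqrt\lambda .
\end{gather*}
Let $E=1$ if $|\cF|=1$, and $E=D+1$ otherwise. The accuracies and thresholds are
\begin{equation}\label{eq:par}
\eps=\eta\wedge\Big(\frac{gE\beta^2\ks}{L}\Big)^{1/3},\qquad
\rho_0=\frac{\eta}{(1+2S)\sqrt d\,\beta},\qquad
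\eps_j=2^{1-j}\eps,\quad \rho_j=\frac{\eps_j}{2\beta}\quad(j\in[J]).
\end{equation}
All ties are broken by a fixed rule.

\begin{algorithm}[t]
\caption{\alg: Generalized Linear Bandits with a Blinded Schedule}
\label{algo}
\begin{algorithmic}[1]
\STATE For $j=0,\dots,J$, initialize $\Psi_j=\emptyset$, $\bV_j=\oV_j=\lambda\bI$ and $\hth_j=0$.
\FOR{rounds $t=1,\dots,T$}
\STATE Observe $\cX_t$. Set $(A_0,w_0)=(\cX_t,1/\kappa)$ and $(A_1,w_1)=(f(\cX_t),w_f(\cX_t))$, where $f=f_{\hth_0}$.
\STATE For $j\in[J]$, set $A_{j+1}=\{x\in A_j:\ip{x}{\hth_j}\ge\max_{y\in A_j}\ip{y}{\hth_j}-2\eps_j\}$\\ and $w_{j+1}=e^{-1}\mud(\max_{y\in\cX_t}\ip{y}{\hth_0})$.
\IF{$\max_{x\in A_j}\|x\|_{\oV_j^{-1}}>\rho_j$ for some $j\in\{0,\dots,J\}$}
\STATE Take the smallest such $j$ and play the maximizer $x_t$. Store $p_t=\ip{x_t}{\hth_0}$.
\STATE Update $\Psi_j\leftarrow\Psi_j\cup\{t\}$ and $\bV_j\leftarrow\bV_j+w_jx_tx_t^\top$.
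\ELSE
\STATE Play an arm $x_t\in A_{J+1}$.
\ENDIF
\IF{the scheduler calls a look}
\STATE \emph{Refresh} each layer $j$ with $\det\bV_j>2\det\oV_j$: set $\oV_j\leftarrow\bV_j$ and recompute $\hth_j$ from $\Psi_j$.
\STATE If layer $0$ was refreshed and $|\cF|>1$, \emph{reset} layer $1$ to its initial state.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Estimators:} Layer $0$ uses the constrained maximum likelihood estimator
\begin{equation}\label{eq:mle}
\hth_0=\operatorname*{arg\,min}_{\|\theta\|\le S}\ \sum_{s\in\Psi_0}\big(b(\ip{x_s}{\theta})-r_s\ip{x_s}{\theta}\big)+\frac\lambda2\|\theta\|^2 .
\end{equation}
For the other layers, let $\mu_s$ be the continuously differentiable function that equals $\mu$ on $[p_s-\eta,p_s+\eta]$ and is affine on either side of this interval. For $j\ge1$, the estimator $\hth_j$ is the solution of
\begin{equation}\label{eq:est}
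\sum_{s\in\Psi_j}\big(\mu_s(\ip{x_s}{\theta})-r_s\big)x_s+\lambda\theta=0 .
\end{equation}
The left side is the gradient of a strongly convex function, so the solution exists and is unique. The policy is determined by the pairs $(\oV_j,\hth_j)$, which change only at looks.

\medskip\noindent\textbf{Scheduler:} The scheduler keeps a \emph{copy} of the pair $(\bV_0,\oV_0)$. For every $f\in\cF$ it also keeps a copy $(\bV_f,\oV_f)$ of layer $1$. All these matrices start at $\lambda\bI$. In round $t$ it does the following.
\begin{enumerate}
\item If $\max_{x\in\cX_t}\|x\|_{\oV_0^{-1}}>\rho_0$, it adds $xx^\top/\kappa$ to $\bV_0$ for the maximizer $x$. Otherwise, for every $f$ with $\max_{x\in f(\cX_t)}\|x\|_{\oV_f^{-1}}>\rho_1$, it adds $w_f(\cX_t)xx^\top$ to $\bV_f$ for the corresponding maximizer $x$.
\item It calls a look if $L$ divides $t$, or if some copy has $\det\bV>2\det\oV$. It refreshes each such copy by setting $\oV\leftarrow\bV$.
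\item If the copy of layer $0$ was refreshed and $|\cF|>1$, it resets all copies of layer $1$.
\end{enumerate}
These steps use only the arm sets. The following guarantees are proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:high}
Let $M\ge4D$. With the trivial family and $\eta=1/(14\sqrt d)$, \alg\ uses at most $M$ looks and has regret
\[
\Reg_T=\tO\Big(S\sqrt{d\Lambda}+S^{2/3}d\,\kappa^{1/3}\Big(\frac{T}{\ks M}\Big)^{2/3}+S^4\kappa d^3\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:low}
Let $d\ge2$, and suppose that $m:=M/(48dSD^2\ln T)$ is at least $(42S\sqrt d)^{d-1}$. With the net family and $\eta=3Sm^{-1/(d-1)}$, \alg\ uses at most $M$ looks and has regret
\[
\Reg_T=\tO\Big(S\sqrt{d\Lambda}+(Sd)^{4/3}M^{-\frac1{3d-3}}\Big(\frac{T}{\ks M}\Big)^{2/3}+S^2\kappa d^2M^{\frac2{d-1}}\Big).
\]
\end{theorem}

\begin{remark}
For fixed $d$ and $S$, Theorem~\ref{thm:low} needs only $M=\Omega(\log^3T)$. The optimal rate in $T$ is reached at $M=T^{(d-1)/(4d-2)}$. Up to that point, the one term that contains $\kappa$ is $\tO(\kappa T^{1/(2d-1)})$.
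\end{remark}

\begin{remark}
Most looks change nothing. The policy changes only when one of the learner's layers is refreshed, which happens at most $(J+E)D=O(d^2\log^2T)$ times. The many looks are needed because the scheduler cannot tell which of them will matter.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

Our lower bounds hold for a larger class of algorithms. Call an algorithm \emph{clairvoyant} if it is given all of $\cX_1,\dots,\cX_T$ in advance, its at most $M$ looks are a function of these sets and a random seed, and each $x_t$ is an arbitrary function of the sets, the seed and the rewards revealed at looks before round $t$. Every \textbf{MB} algorithm is a special case. The next two theorems are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lblow}
Fix a bounded GLM, $d\ge2$, $S\ge1$ and $|z_0|\le S/4$. Put $v=\mud(z_0)$ and suppose $vT\ge22$. For every clairvoyant algorithm there is an instance with arms in the unit ball, $\|\ts\|\le S$, at most $2d-2$ arms per round and all logits in $[z_0-1,z_0+1]$, on which
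\[
\Reg_T\ge c_d\Big(\sqrt{vT}+M^{-\frac1{3d-3}}\Big(\frac{vT}{M}\Big)^{2/3}\Big).
\]
Here $c_d>0$ depends only on $d$.
\end{theorem}

All slopes in these instances are within a factor $e$ of $v$. The bound therefore also matches the dependence of Theorem~\ref{thm:low} on $\ks$.

\begin{theorem}\label{thm:lbhigh}
Consider logistic rewards with $K\ge2$, $\kappa\ge20\ks$ and $S\ge6\ln\kappa$. Suppose that
\[
64\ln^2\!\kappa\,\ln M\le d\le M,\qquad M\ge2,\qquad T\ge48d^{3/2}\kappa\ks M.
\]
For every clairvoyant algorithm there is an instance satisfying Assumption~\ref{ass} on which, for an absolute constant $c>0$,
\[
\Reg_T\ge c\Big(\sqrt{\frac{dT}{\ks}}+d\,\kappa^{1/3}\Big(\frac{T}{\ks M}\Big)^{2/3}\Big).
\]
\end{theorem}

The case $d=2$ shows the mechanism. There is a control arm, and a treatment arm that improves in $2M$ steps of size about $1/M$. The step at which the treatment draws level with the control depends on $\ts$. It can therefore be placed where the schedule is unlikely to have a look. At that step the treatment is better or worse by $\Delta$. Not knowing which costs about $\Delta T/M$. Finding out earlier takes about $1/\Delta^2$ pulls, each with regret at least of order $1/M$. Balancing the two costs gives $T^{2/3}/M$.

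\begin{corollary}\label{cor:low}
Fix a bounded GLM, $d\ge2$, $S\ge1$ and $K\ge2d-2$, and take $\kappa=e^S/\mud(0)$ and $\ks=4$. There is a constant $C$ such that, for $C\log^3T\le M\le T$, the minimax regret under \textbf{MB} is
\[
\tT\Big(\sqrt T+T^{2/3}M^{-\frac{2d-1}{3d-3}}\Big).
\]
In particular, $\tT(T^{(d-1)/(4d-2)})$ looks are necessary and sufficient for regret $\tO(\sqrt T)$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lblow} with $z_0=0$, and it holds for every $M$. For the upper bound, apply Theorem~\ref{thm:low} with the budget $M\wedge\lceil T^{(d-1)/(4d-2)}\rceil$, which is admissible for large $T$. Its last term is then $\tO(T^{1/(2d-1)})=\tO(\sqrt T)$.
\end{proof}

\begin{corollary}\label{cor:high}
In the setting of Theorem~\ref{thm:lbhigh}, let $S=6\ln\kappa$, $M\ge4D$ and $T\ge48d^3\kappa\ks M$. Then the minimax regret under \textbf{MB} is
\[
\tT\Big(\sqrt{\frac{dT}{\ks}}+d\,\kappa^{1/3}\Big(\frac{T}{\ks M}\Big)^{2/3}\Big).
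\]
The two terms are equal at $M=\kappa^{1/2}d^{3/4}(T/\ks)^{1/4}$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:high} and~\ref{thm:lbhigh}. The condition on $T$ gives both $S\le6\ln T$ and $\kappa d^3\le d\kappa^{1/3}(T/(\ks M))^{2/3}$.
\end{proof}

\begin{remark}
The lower bounds also constrain \textbf{M2} algorithms. Suppose that, for each seed and each sequence of arm sets, an algorithm with $M$ updates can produce at most $Q$ different sets of update rounds. Their union is a clairvoyant schedule with at most $QM$ looks. In fixed dimension, $\tO(\sqrt T)$ regret therefore forces $QM=\widetilde\Omega(T^{(d-1)/(4d-2)})$. In particular, Criterion II of \rs\ cannot be replaced by a reward-free rule without a polynomial loss in the regret or in the number of updates.
\end{remark}

\section{Conclusion and Future Work}

With adversarial arm sets, the right moment to update depends on the unknown parameter, and the arm sets do not reveal it. We have quantified the resulting cost in every fixed dimension, and for logistic rewards in high dimension. Three questions remain. The first is the exact transition between the two regimes, where $\kappa$ re-enters the bound. The second is the exponent in fixed dimension when there are fewer than $2d-2$ arms per round. The third concerns exponentially large arm sets, for which the second term of Theorem~\ref{thm:high} hides a factor $(\log K)^{1/3}$ that our lower bound does not match.

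\begin{thebibliography}{BFPRS14}
\small
\bibitem[AFC21]{AFC21} M.~Abeille, L.~Faury and C.~Calauz\`enes. Instance-wise minimax-optimal algorithms for logistic bandits. \emph{AISTATS}, 2021.
\bibitem[APS11]{APS11} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Aue02]{Auer02} P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3, 2002.
\bibitem[BFPRS14]{BFPRS14} G.~Bart\'ok, D.~Foster, D.~P\'al, A.~Rakhlin and C.~Szepesv\'ari. Partial monitoring: classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 39, 2014.
\bibitem[BL26]{BL26} S.~Bae and D.~Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.
\bibitem[CLRS11]{CLRS11} W.~Chu, L.~Li, L.~Reyzin and R.~Schapire. Contextual bandits with linear payoff functions. \emph{AISTATS}, 2011.
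\bibitem[FACF20]{FACF20} L.~Faury, M.~Abeille, C.~Calauz\`enes and O.~Fercoq. Improved optimistic algorithms for logistic bandits. \emph{ICML}, 2020.
\bibitem[FCGS10]{FCGS10} S.~Filippi, O.~Capp\'e, A.~Garivier and C.~Szepesv\'ari. Parametric bandits: the generalized linear case. \emph{NeurIPS}, 2010.
\bibitem[GHRZ19]{GHRZ19} Z.~Gao, Y.~Han, Z.~Ren and Z.~Zhou. Batched multi-armed bandits problem. \emph{NeurIPS}, 2019.
\bibitem[HZH+20]{Han20} Y.~Han, Z.~Zhou, Z.~Hu, J.~Blanchet, P.~Glynn, Y.~Ye and Z.~Zhou. Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.
\bibitem[JJMN21]{JJMN21} K.-S.~Jun, L.~Jain, B.~Mason and H.~Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. \emph{ICML}, 2021.
\bibitem[LD83]{LD83} K.~K.~G.~Lan and D.~L.~DeMets. Discrete sequential boundaries for clinical trials. \emph{Biometrika}, 70, 1983.
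\bibitem[LJ26]{LJ26} J.~Liu and H.~Jia. Bellman-centric learning: near-optimal regret for linear bandits with memory. arXiv:2610.05659, 2026.
\bibitem[LLZ17]{LLZ17} L.~Li, Y.~Lu and D.~Zhou. Provably optimal algorithms for generalized linear contextual bandits. \emph{ICML}, 2017.
\bibitem[PRCS16]{PRCS16} V.~Perchet, P.~Rigollet, S.~Chassang and E.~Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 44, 2016.
\bibitem[RYZ21]{RYZ21} Y.~Ruan, J.~Yang and Y.~Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. \emph{STOC}, 2021.
\bibitem[SDBS24]{SDBS24} A.~Sawarni, N.~Das, S.~Barman and G.~Sinha. Generalized linear bandits with limited adaptivity. arXiv:2404.06831, 2024.
\bibitem[YO26]{YO26} S.~Yu and M.~Oh. Practical and optimal algorithm for linear contextual bandits with rare parameter updates. \emph{ICML}, 2026. arXiv:2606.00984.
\end{thebibliography}

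\appendix

\section{Regret Analysis of \alg}\label{app:upper}

\subsection{Additional Notation}

A round \emph{belongs to} layer $j\le J$ if it is added to $\Psi_j$, and to layer $J+1$ otherwise. It \emph{passes} all layers below its own. We write $w(t)$ for the value of $w_j$ in round $t$, where $j$ is the layer of $t$. Always $w(t)\le1$. A round of layer $j\le J$ is \emph{timely} if $\det\bV_j\le2\det\oV_j$ at its start, and \emph{late} otherwise. For a set $\Psi$ of rounds, define
\[
\bH(\Psi)=\lambda\bI+\sum_{s\in\Psi}\mud(z(x_s))\,x_sx_s^\top,\qquad
\xi(\Psi)=\sum_{s\in\Psi}\big(r_s-\mu(z(x_s))\big)x_s-\lambda\ts .
\]
The \emph{deployed data} of layer $j$ is the set of rounds from which the current pair $(\oV_j,\hth_j)$ was computed. It is empty initially and after a reset. Since $\lambda\ge1$, every matrix $\bV$ kept by the learner or the scheduler satisfies
\begin{equation}\label{eq:det}
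1\le\det\bV/\lambda^d\le(1+T)^d=2^D .
\end{equation}
Hence each layer and each copy is refreshed at most $D$ times between resets. The resets split the horizon into at most $E$ periods.

\subsection{Bounding the Number of Looks}

\begin{lemma}\label{lem:sched}
The scheduler calls at most $M/2+D+ED|\cF|$ looks. Every round of layer $0$ or layer $1$ is timely.
\end{lemma}

\begin{proof}
There are at most $T/L\le M/2$ multiples of $L$. The copy of layer $0$ causes at most $D$ looks, and each other copy causes at most $D$ looks per period.

For the second claim, we show by induction on $t$ that the following holds at the start of each round. The learner's $(\bV_0,\oV_0)$ equals the scheduler's copy, and the learner's $(\bV_1,\oV_1)$ equals $(\bV_f,\oV_f)$ for the current filter $f=f_{\hth_0}$. Indeed, equal pairs undergo the same test and the same increment. If a determinant has more than doubled, a look is called in that very round and both pairs are refreshed. Otherwise neither is refreshed, whether or not there is a look. The current filter can change only if $|\cF|>1$ and layer $0$ is refreshed. In that case the learner's layer $1$ and all its copies are reset together. This completes the induction. Finally, every copy satisfies $\det\bV\le2\det\oV$ at the start of each round.
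\end{proof}

\subsection{Concentration Inequalities and Confidence Intervals}

Let $\cE$ be the event that the following holds for the deployed data $\Psi$ of every layer at every time, with $\bH=\bH(\Psi)$ and $\xi=\xi(\Psi)$:
\begin{equation}\label{eq:event}
\|\xi\|_{\bH^{-1}}\le\sqrt d\,\beta
\qquad\text{and}\qquad
|x^\top\bH^{-1}\xi|\le\beta\|x\|_{\bH^{-1}}\quad\text{for all }x\in\textstyle\bigcup_t\cX_t .
\end{equation}

\begin{lemma}\label{lem:conc}
$\mathbb P(\cE)\ge1-1/T$.
\end{lemma}

\begin{proof}
Draw in advance independent rewards $r_{t,x,j}$, one for each round $t$, arm $x\in\cX_t$ and layer $j$, each with the law of arm $x$. Give the learner $r_{t,x_t,j}$ when round $t$ belongs to layer $j$. This does not change the law of the process.

Let $\mathcal G_j$ be the $\sigma$-field generated by the rewards with third index below $j$. The rounds of the looks are deterministic. Whether a round belongs to layer $j$, and its arm and weight if it does, depend only on the states of the lower layers and on $\oV_j$. They do not depend on $\hth_j$. Refreshes of layer $j$ depend only on the looks and on $(\bV_j,\oV_j)$, and resets depend only on layer $0$. By induction on time, the states of the layers below $j$, the set $\Psi_j$, its arms, and the matrices $\bV_j,\oV_j$ are all $\mathcal G_j$-measurable. Given $\mathcal G_j$, the rewards in $\Psi_j$ are therefore independent, each with the law of its arm.

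Fix $j$ and $t$. Let $\Psi$ be the set $\Psi_j$ just after the play of round $t$, and let $a$ be a $\mathcal G_j$-measurable unit vector. Given $\mathcal G_j$, the variables $(r_s-\mu(z(x_s)))\,a^\top\bH^{-1/2}x_s$, $s\in\Psi$, are independent and centered. They are bounded by $\lambda^{-1/2}$, and their variances sum to at most $1$. Also $\lambda|a^\top\bH^{-1/2}\ts|\le S\sqrt\lambda$. By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$,
\[
|a^\top\bH^{-1/2}\xi|\le\sqrt{2\lambda}+\tfrac23\sqrt\lambda+S\sqrt\lambda\le\beta .
\]
Apply this to the $d$ basis vectors and to the directions of the at most $KT$ vectors $\bH^{-1/2}x$. A union bound over $j$ and $t$ gives failure probability at most $2e^{-\lambda}(J+1)T(d+KT)=1/T$. For empty $\Psi$, \eqref{eq:event} holds surely.
\end{proof}

\begin{lemma}\label{lem:zero}
On $\cE$, if round $t$ passes layer $0$, then $|\ip{x}{\hth_0-\ts}|\le\eta$ for all $x\in\cX_t$.
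\end{lemma}

\begin{proof}
Let $\Psi$ be the deployed data of layer $0$, and put $\delta=\hth_0-\ts$. The gradient of the objective \eqref{eq:mle} at $\hth_0$ equals $\bG\delta-\xi$. Here $\bG=\lambda\bI+\sum_{s\in\Psi}\alpha_sx_sx_s^\top$, and $\alpha_s$ is the average of $\mud$ between $z(x_s)$ and $\ip{x_s}{\hth_0}$. These two points are at most $2S$ apart, so Lemma~\ref{lem:sc} gives $\bG\succeq\bH/(1+2S)$. Since $\ts$ is feasible, first-order optimality gives $\ip{\bG\delta-\xi}{\delta}\le0$. Hence
\[
\|\delta\|_{\bH}\le(1+2S)\|\xi\|_{\bH^{-1}}\le(1+2S)\sqrt d\,\beta .
\]
The definition of $\kappa$ gives $\bH\succeq\oV_0$, so $\|x\|_{\bH^{-1}}\le\rho_0$ for all $x\in\cX_t$. The claim follows from Cauchy--Schwarz and \eqref{eq:par}.
\end{proof}

\begin{lemma}\label{lem:layers}
On $\cE$, let $j\in[J]$ and let round $t$ pass layer $j$. Then $x_t^*\in A_{j+1}$, and every $x\in A_{j+1}$ satisfies
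\[
w_{j+1}\le\mud(z(x))\qquad\text{and}\qquad\mu(z_t^*)-\mu(z(x))\le4e^2\eps_jw_{j+1}.
\]
\end{lemma}

\begin{proof}
We use induction on $j$. In every round that passes layer $j-1$, the optimal arm lies in $A_j$, and $w_j\le\mud(z(x))$ for all $x\in A_j$. For $j=1$ this follows from Lemma~\ref{lem:zero} and Definition~\ref{def:filter}. For $j>1$ it is the induction hypothesis. In particular, the deployed data $\Psi$ of layer $j$ satisfies $\bH\succeq\oV_j$.

Every $s\in\Psi$ passed layer $0$, so $|p_s-z(x_s)|\le\eta$. Thus $\mu_s(z(x_s))=\mu(z(x_s))$, and the derivative of $\mu_s$ is everywhere within a factor $e^{2\eta}$ of $\mud(z(x_s))$. By the mean value theorem, \eqref{eq:est} reads $\bG(\hth_j-\ts)=\xi$ for a symmetric matrix $\bG$ with $e^{-2\eta}\bH\preceq\bG\preceq e^{2\eta}\bH$. The matrix $\bH^{1/2}\bG^{-1}\bH^{1/2}-\bI$ therefore has operator norm at most $e^{2\eta}-1\le4\eta$. For $x\in A_j$, \eqref{eq:event} and $4\eta\sqrt d\le1$ give
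\[
|\ip{x}{\hth_j-\ts}|\le|x^\top\bH^{-1}\xi|+4\eta\|x\|_{\bH^{-1}}\|\xi\|_{\bH^{-1}}\le2\beta\|x\|_{\oV_j^{-1}}\le\eps_j .
\]
It follows that $x_t^*\in A_{j+1}$, and that $z_t^*-z(x)\le4\eps_j\le4\eta$ for all $x\in A_{j+1}$.

By Lemma~\ref{lem:zero}, $\max_y\ip{y}{\hth_0}$ is within $\eta$ of $z_t^*$. It is thus within $5\eta\le1$ of every $z\in[z(x),z_t^*]$. Lemma~\ref{lem:sc} gives $w_{j+1}\le\mud(z)\le e^2w_{j+1}$ on this interval, which proves both inequalities.
\end{proof}

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:pot}
For each layer $j\le J$, the timely rounds between two of its resets have total weight at most $4D/\rho_j^2$. Each layer $j\in\{2,\dots,J\}$ has at most $(D+1)L$ late rounds.
\end{lemma}

\begin{proof}
At the start of a timely round $t$, the eigenvalues of $\oV_j^{-1/2}\bV_j\oV_j^{-1/2}$ are at least $1$, and their product is at most $2$. So $\bV_j\preceq2\oV_j$, and $\|x_t\|^2_{\bV_j^{-1}}\ge\rho_j^2/2$. The round therefore increases $\ln\det\bV_j$ by at least
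\[
\ln\big(1+w(t)\rho_j^2/2\big)\ge w(t)\rho_j^2/4 .
\]
By \eqref{eq:det}, the total increase is at most $D$.

The looks cut the horizon into blocks of at most $L$ rounds. If a block other than the last contains a late round of layer $j$, then layer $j$ is refreshed at its end. Layers $j\ge2$ are never reset, so this happens at most $D$ times.
\end{proof}

\begin{lemma}\label{lem:master}
If $\cF$ has price $g$ at accuracy $\eta\le1/(14\sqrt d)$, then
\[
\Reg_T=O\Big(J\beta\sqrt{D\Lambda}+D(gE\beta^2)^{1/3}\Big(\frac{T}{\ks M}\Big)^{2/3}+\frac{(\kappa dS^2+gE)D\beta^2}{\eta^2}\Big).
\]
\end{lemma}

\begin{proof}
The complement of $\cE$ contributes at most $1$. On $\cE$, we bound the regret of each layer using Lemmas~\ref{lem:sched} and~\ref{lem:pot}.

\emph{Layer $0$.} All its rounds are timely and have weight $1/\kappa$. There are thus at most $4\kappa D/\rho_0^2=O(\kappa dS^2D\beta^2/\eta^2)$ of them, each with regret at most $1$.

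\emph{Layer $1$.} All its rounds are timely. By Lemma~\ref{lem:zero} and Definition~\ref{def:filter}, round $t$ has regret at most $g\,w(t)$. Over at most $E$ periods, the total is at most $16gED\beta^2/\eps^2$.

\emph{Layers $2\le j\le J$.} By Lemma~\ref{lem:layers}, round $t$ has regret at most $8e^2\eps_jw(t)$, and $w(t)\le\mud(z_t^*)\le1/\ks$. The timely rounds of layer $j$ have total weight at most
\[
\Lambda\wedge\frac{16\beta^2D}{\eps_j^2}\le\frac{4\beta\sqrt{D\Lambda}}{\eps_j}.
\]
They therefore contribute $O(\beta\sqrt{D\Lambda})$ per layer. Since $\sum_{j\ge2}\eps_j\le\eps$, the late rounds of all these layers together contribute at most $8e^2\eps(D+1)L/\ks$.

\emph{Layer $J+1$.} By Lemma~\ref{lem:layers}, its rounds contribute at most $4e^2\eps_J\Lambda\le e^2\eps\le1$.

It remains to insert the value of $\eps$ from \eqref{eq:par}:
\[
\frac{gED\beta^2}{\eps^2}+\frac{\eps DL}{\ks}\le2D(gE\beta^2)^{1/3}\Big(\frac{L}{\ks}\Big)^{2/3}+\frac{gED\beta^2}{\eta^2}.
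\]
The lemma follows because $L\le3T/M$.
\end{proof}

\begin{lemma}\label{lem:net}
For $d\ge2$ and $\eta\le1/14$, there is a family of at most $8dS(3S/\eta)^{d-1}\ln(S/\eta)$ filters of the form \eqref{eq:filter} that has price $12e^4\eta$ at accuracy $\eta$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be a maximal $(\eta/S)$-separated subset of the unit sphere. The open balls of radius $r=\eta/(2S)$ around its points are disjoint, and they lie in the shell with radii $1-r$ and $1+r$. Comparing volumes,
\[
|\mathcal N|\le\frac{(1+r)^d-(1-r)^d}{r^d}\le2d(1+1/r)^{d-1}\le2d(3S/\eta)^{d-1}.
\]
Let $\mathcal R$ consist of the numbers $\eta(1+1/S)^i$, $i\ge0$, that do not exceed $S$. Then $|\mathcal R|\le1+2S\ln(S/\eta)$. We use the filters $f^u$ with $u=0$, or with $u=\varrho a$ for $\varrho\in\mathcal R$ and $a\in\mathcal N$. Their number is as claimed.

The selector is defined as follows. If $\|\theta\|<\eta$, take $u=0$ and $c=1$. Otherwise, take the largest $\varrho\in\mathcal R$ with $\varrho\le\|\theta\|$ and the point $a\in\mathcal N$ nearest to $\theta/\|\theta\|$. Put $u=\varrho a$ and $c=\|\theta\|/\varrho\le1+1/S$. In both cases we set $f_\theta=f^u$, and we have
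\[
1\le c\le2,\qquad\|\theta-cu\|\le\eta,\qquad\|cu-u\|\le1 .
\]

Suppose that $|\ip{x}{\theta-\ts}|\le\eta$ on $\cX_t$. Then $|c\ip{x}{u}-z(x)|\le2\eta$ on $\cX_t$. For every $y\in\cX_t$ we get $c\ip{y-x_t^*}{u}\le4\eta$, so $x_t^*\in f^u(\cX_t)$. For $x\in f^u(\cX_t)$ we get
\[
z_t^*-z(x)\le c\ip{x_t^*-x}{u}+4\eta\le12\eta .
\]
Moreover, $\max_y\ip{y}{u}$ is within $1+2\eta$ of $z_t^*$. It is thus within $1+14\eta\le2$ of every $z\in[z(x),z_t^*]$. By Lemma~\ref{lem:sc}, $w_{f^u}(\cX_t)\le\mud(z)\le e^4w_{f^u}(\cX_t)$ on this interval. This gives both inequalities of Definition~\ref{def:filter}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:high} and~\ref{thm:low}}

In both proofs we use $D=\tO(d)$ and $\beta=\tO(S)$.

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Here $E=|\cF|=1$, so Lemma~\ref{lem:sched} gives at most $M/2+2D\le M$ looks. The regret bound is Lemma~\ref{lem:master} with $g=\kappa$ and $\eta^{-2}=196d$.
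\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
The assumption on $m$ gives $\eta\le1/(14\sqrt d)$. We have $(3S/\eta)^{d-1}=m$ and $S/\eta\le T$, so Lemma~\ref{lem:net} gives $|\cF|\le8dSm\ln T$. By Lemma~\ref{lem:sched}, the number of looks is at most $M/2+3D^2|\cF|\le M$.

Since $1\le(48dSD^2\ln T)^{1/(d-1)}=O(S\log^3T)$, we have
\[
3S\,M^{-\frac1{d-1}}\le\eta\le\tO(S^2)\,M^{-\frac1{d-1}} .
\]
Apply Lemma~\ref{lem:master} with $gE=O(\eta D)$. The upper bound on $\eta$ gives the second term of the theorem, and the lower bound on $\eta$ gives the third.
\end{proof}

\begin{remark}[Adaptive adversaries and large arm sets]
Only Lemma~\ref{lem:conc} uses the bound $K$ or the fact that the arm sets are fixed before play. It can be replaced by Theorem 1 of \cite{FACF20}, which states the following. Let $x_s$ be predictable vectors in the unit ball, and let $\zeta_s\in[-1,1]$ be martingale differences with conditional variances $\sigma_s^2$. Put $\bH_t=\lambda\bI+\sum_{s\le t}\sigma_s^2x_sx_s^\top$. Then, with probability at least $1-\delta$, for all $t$,
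\[
\Big\|\sum_{s\le t}\zeta_sx_s\Big\|_{\bH_t^{-1}}\le\frac{\sqrt\lambda}{2}+\frac{2}{\sqrt\lambda}\ln\frac{2^d\det(\bH_t)^{1/2}}{\lambda^{d/2}\delta}.
\]
Apply this to each layer and each starting round, with $\delta^{-1}=(J+1)T^2$ and the choice $\lambda=d\ln(2+2T)+\ln(1/\delta)$. It gives $\|\xi\|_{\bH^{-1}}\le(S+3)\sqrt\lambda=\beta$, which implies \eqref{eq:event}. With $\Lambda$ replaced by $T/\ks$, the regret bounds grow by a factor of at most $\tO(d)$. So Corollary~\ref{cor:low} also holds for adaptive adversaries and for finite arm sets of unbounded size.
\end{remark}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{A Testing Lemma}

Fix a sequence of arm sets and disjoint intervals $I_1,\dots,I_k$ of $\ell$ rounds each. Fix also $z_0\in\mathbb R$, $\Delta\in(0,1/2]$, and parameters $\theta^\sigma$ indexed by $\sigma\in\{-1,1\}^k$. Put $v=\mud(z_0)$. Some arms carry one label $i\in[k]$ and are called \emph{$i$-probes}. We assume the following.
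\begin{enumerate}
\item[(a)] Changing $\sigma_i$ from $-1$ to $1$ raises the logit of every $i$-probe by $2\Delta$, and it changes no other logit.
\item[(b)] In each round of $I_i$, the arm set consists of one $i$-probe with logit $z_0+\sigma_i\Delta$ and one or more unlabelled arms with logit $z_0$.
\end{enumerate}

\begin{lemma}\label{lem:test}
Let $\overline\Reg$ be the regret of an algorithm, averaged over a uniformly random $\sigma$.
\begin{enumerate}
\item[(i)] Suppose that, whenever $\sigma_i=-1$, playing an $i$-probe of logit $z$ before $I_i$ incurs regret at least $G\mud(z)$. Suppose also that the algorithm is clairvoyant, and that in expectation at least $k/2$ of the intervals contain no look. Then
\[
\overline\Reg\ge\frac{k}{48}\Big(\frac{G}{\Delta^2}\wedge v\Delta\ell\Big).
\]
\item[(ii)] Suppose that no $i$-probe is offered before $I_i$, for any $i$, and that $\Delta=(12v\ell)^{-1/2}$. Then every algorithm has $\overline\Reg\ge k\sqrt{v\ell}/28$.
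\end{enumerate}
\end{lemma}

\begin{proof}
We follow Assouad's method. Condition on the seed, which we take to include all randomness of the algorithm. In case (i) the looks are then fixed, and they are the same for all $\sigma$. Let $R_i$ be the expected regret incurred in $I_i$ and in those earlier rounds in which an $i$-probe is played. By (b), no round is counted for two indices. So the total regret is at least $\sum_iR_i$.

Fix $i$ and all signs other than $\sigma_i$, and let the superscripts $\pm$ indicate $\sigma_i$. By Taylor's theorem and Lemma~\ref{lem:sc}, the Kullback--Leibler divergence between the reward laws at logits $z$ and $z+2\Delta$ is
\begin{equation}\label{eq:kl}
b(z+2\Delta)-b(z)-2\Delta\mu(z)\le6\Delta^2\mud(z')\qquad\text{for every }z'\in[z,z+2\Delta].
\end{equation}

Consider an initial part of the history that determines all arms played in $I_i$. Suppose that its two laws satisfy $\mathrm{KL}(\mathbb P^-\|\mathbb P^+)\le1/2$. By Pinsker's inequality, in each round of $I_i$,
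\[
\mathbb P^-(\text{the probe is played})+\mathbb P^+(\text{the probe is not played})\ge1/2 .
\]
By (b) and Lemma~\ref{lem:sc}, either mistake costs at least $v\Delta/2$. Hence
\begin{equation}\label{eq:two}
R_i^-+R_i^+\ge v\Delta\ell/4 .
\end{equation}

For (i), suppose that $I_i$ contains no look. Then the history before $I_i$ determines the arms played in $I_i$. By the chain rule, (a) and \eqref{eq:kl}, its divergence is at most $6\Delta^2R_i^-/G$. So either $R_i^-\ge G/(12\Delta^2)$, or \eqref{eq:two} holds. In both cases
\[
\frac{R_i^-+R_i^+}{2}\ge\frac1{24}\Big(\frac{G}{\Delta^2}\wedge v\Delta\ell\Big).
\]
Average over the other signs, sum over the intervals without a look, and average over the seed.

For (ii), use the history up to the end of $I_i$. By \eqref{eq:kl} with $z'=z_0$, its divergence is at most $6\Delta^2v\ell=1/2$. So \eqref{eq:two} holds for every $i$, and $\overline\Reg\ge kv\Delta\ell/8\ge k\sqrt{v\ell}/28$.
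\end{proof}

\subsection{Proof of Theorem~\ref{thm:lblow}}

\textbf{Arms.} We use parameters $\theta=(S/2,4u)$, where $u\in\mathbb R^{d-1}$ and $\|u\|\le3/16$. They satisfy $\|\theta\|\le S$. For $s\in\{-1,0,1\}$, $i\in[d-1]$ and $c\in[0,1/8]$, the arm
\[
\big(2(z_0-sc)/S,\ se_i/4\big)
\]
lies in the unit ball. Its logit is $z_0+s(u_i-c)\in[z_0-1,z_0+1]$. We describe such arms by their logits.

Let $n=\lceil(2M)^{1/(d-1)}\rceil$ and $N=n^{d-1}$, so that $2M\le N\le2^dM$. Let $h=1/(8n\sqrt d)$ and $\Gamma=\{h,2h,\dots,nh\}^{d-1}$. For $a\in\Gamma$, the arm set $\cX^a$ consists of
\begin{itemize}
\item a probe, with logit $z_0+(u_1-a_1)$;
\item a control arm, with logit $z_0$;
\item guard arms, with logits $z_0\pm(u_i-a_i)$ for $i=2,\dots,d-1$.
\end{itemize}
These are $2d-2$ arms. Only the logit of the probe depends on $u_1$.

\medskip\noindent\textbf{The first term.} Offer one set $\cX^a$ in all rounds. Let $u=a+\sigma\Delta e_1$, where $\Delta=(12vT)^{-1/2}\le1/16$. Lemma~\ref{lem:test}(ii) with $k=1$ gives regret at least $\sqrt{vT}/28$. If $vT<2^{d+10}M$, the second term of the theorem is bounded by a function of $d$, and we are done.

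\medskip\noindent\textbf{The second term.} Now let $vT\ge2^{d+10}M$ and $\ell=\lfloor T/N\rfloor$. Then $\ell\ge T/(2^{d+1}M)$ and $v\ell\ge512$. Offer each set $\cX^a$ for $\ell$ consecutive rounds, in an order in which $a_1$ is non-increasing. Offer only the control arm in the leftover rounds.

The law of the looks is now fixed. Since $N\ge2M$, there is an $a\in\Gamma$ whose interval contains a look with probability at most $1/2$. Call this interval $I_1$, and set
\[
u=a+\sigma\Delta e_1,\qquad\Delta=\Big(\frac{h}{v\ell}\Big)^{1/3}\le\frac1{16}.
\]
Then $\|u\|\le3/16$, and conditions (a) and (b) hold with $k=1$.

Let $\sigma=-1$, and let $\cX^{a'}$ be offered before $I_1$. Then $a'\ne a$ and $a_1'\ge a_1$. There are two cases.
\begin{itemize}
\item If $a_1'>a_1$, the probe has logit at most $z_0-h$, while the control arm has logit $z_0$.
\item If $a_1'=a_1$, the probe has logit below $z_0$. Also $a_i'\ne a_i$ for some $i\ge2$, so some guard arm has logit at least $z_0+h$.
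\end{itemize}
In both cases the logit $z$ of the probe is at least $h$ below the best logit. By Lemma~\ref{lem:sc}, playing it incurs regret at least $h\mud(z)/2$. Lemma~\ref{lem:test}(i) with $G=h/2$ now gives regret at least $h^{1/3}(v\ell)^{2/3}/96$ for some $\sigma$. Since $n\le4M^{1/(d-1)}$, this is at least a constant depending on $d$ times $M^{-1/(3d-3)}(vT/M)^{2/3}$.

The larger of the two lower bounds is at least half their sum, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lbhigh}}

The logistic link satisfies $e^{-|z|}/4\le\mud(z)\le e^{-|z|}$. Put
\[
z_0=\ln\ks,\qquad z_1=\ln(\kappa/20),\qquad Z=z_0+z_1 .
\]
Then $\ln4\le z_0\le z_1$ and $Z\le2\ln\kappa$. Also $v=\mud(z_0)\ge1/(2\ks)$ and $\mu(z_0)\ge4/5$. Let $k=\lfloor d/2\rfloor$, $q=d-1-k$ and $n=\lceil2M/k\rceil$. The assumptions give $q\ge d/4$, $n\le M$ and $nk\le3M$.

\medskip\noindent\textbf{Arms.} Draw $n$ vectors independently and uniformly from $\{\pm q^{-1/2}\}^q$. By Hoeffding's inequality, the probability that some pair has inner product above $1/Z$ in absolute value is less than $n^2e^{-q/(2Z^2)}$. This is at most $1$, because $q\ge16\ln^2\!\kappa\,\ln M\ge4Z^2\ln n$. So there are unit vectors $u_1,\dots,u_n\in\mathbb R^q$ with $|\ip{u_a}{u_{a'}}|\le1/Z$ for $a\ne a'$.

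In $\mathbb R\times\mathbb R^q\times\mathbb R^k$, define a control arm, $i$-probes and parameters by
\[
x^0=\Big(\frac{z_0}{2Z},0,0\Big),\qquad
x^{a,i}=\Big(-\frac{z_1}{2Z},\frac{u_a}{2},\frac{e_i}{2}\Big),\qquad
\theta^{a,\sigma}=(2Z,\,2Zu_a,\,2\Delta\sigma),
\]
where $a\in[n]$, $i\in[k]$ and $\Delta\le1/(2\sqrt k)$. The arms lie in the unit ball, and $\|\theta^{a,\sigma}\|\le3Z\le S$. Under $\theta^{a,\sigma}$, the logits are
\begin{equation}\label{eq:logits}
z(x^0)=z_0,\qquad z(x^{a,i})=z_0+\sigma_i\Delta,\qquad
\big|z(x^{a',i})+z_1-\sigma_i\Delta\big|\le1\quad(a'\ne a).
\end{equation}
All logits have absolute value at most $z_1+3/2$, so all slopes are at least $5e^{-3/2}/\kappa\ge1/\kappa$. The control arm will be offered in every round, so $z_t^*\ge z_0$ and $\mud(z_t^*)\le1/\ks$. Thus Assumption~\ref{ass} holds.

\medskip\noindent\textbf{The first term.} For $i=1,\dots,k$, offer $\{x^0,x^{1,i}\}$ for $\ell=\lfloor T/k\rfloor$ consecutive rounds. Offer only $x^0$ in the leftover rounds. Use the parameters $\theta^{1,\sigma}$ with $\Delta=(12v\ell)^{-1/2}$. The assumption on $T$ gives $v\ell\ge k$, so $\Delta\le1/(2\sqrt k)$. Lemma~\ref{lem:test}(ii) gives regret at least $k\sqrt{v\ell}/28=\Omega(\sqrt{dT/\ks})$.

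\medskip\noindent\textbf{The second term.} Let $\ell=\lfloor T/(nk)\rfloor$, so that $\ell\ge T/(6M)\ge8d^{3/2}\kappa\ks$. For each pair $(a,i)$, offer $\{x^0,x^{a,i}\}$ during an interval $I_{a,i}$ of $\ell$ rounds. Offer only $x^0$ in the leftover rounds.

There are at most $M$ looks. So for some $a\in[n]$, the expected number of the intervals $I_{a,1},\dots,I_{a,k}$ that contain a look is at most $M/n\le k/2$. Fix this $a$, put $I_i=I_{a,i}$, and use the parameters $\theta^{a,\sigma}$ with
\[
\Delta=\Big(\frac{\kappa\ks}{\ell}\Big)^{1/3}\le\frac1{2\sqrt k}.
\]
Conditions (a) and (b) hold by construction. Suppose that $\sigma_i=-1$. An $i$-probe offered before $I_i$ is $x^{a',i}$ for some $a'\ne a$, so by \eqref{eq:logits} its logit is $z\le1-z_1<0$. Playing it incurs regret at least $4/5-1/2=3/10$, while $\mud(z)\le20e/\kappa$. We may therefore take $G=\kappa/200$ in Lemma~\ref{lem:test}(i). For some $\sigma$, the regret is at least
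\[
\frac{k}{48}\Big(\frac{\kappa}{200\Delta^2}\wedge\frac{\Delta\ell}{2\ks}\Big)
=\frac{k}{9600}\,\kappa^{1/3}\Big(\frac{\ell}{\ks}\Big)^{2/3}
=\Omega\Big(d\,\kappa^{1/3}\Big(\frac{T}{\ks M}\Big)^{2/3}\Big).
\]
Taking the larger of the two lower bounds proves the theorem. \qed

\end{document}
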